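\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\PBR}{\mathrm{PBR}}
\newcommand{\SBR}{\mathrm{SBR}}

\begin{document}
\title{Sequential Best Response on Balanced Friedkin--Johnsen Networks: Critical Penalties, Logarithmic Growth, and the Number of Sweeps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the worst-case control penalty needed to keep a Friedkin--Johnsen network stable when $p$ competing players perform one best-response sweep per time step. The network matrix is Schur stable and balanced (doubly substochastic), and the influence matrix has norm at most one and may have mixed signs. In this setting exact Nash feedback is always stable, and the critical penalty of parallel best response is exactly $3/2-2/p$. For sequential best response in a fixed order, no constant penalty suffices. Its critical penalty is asymptotic to $(\ln p)/(2\pi)$, and to $(\ln^2p/(2\pi^2))^{1/3}$ if the network matrix is symmetric. When every row and column sum is at most a fixed $a\in(0,1)$, these orders become $\sqrt{\ln p}$ and $1$, again with sharp constants. All four lower bounds are realized on rings. On balanced networks, $s$ sequential sweeps per step have critical penalty asymptotic to $\sqrt{\ln2}\,\ln p/(2\pi\sqrt s)$ when $1\ll s\ll\ln^2p$. Order $\ln^2p$ sweeps are necessary and sufficient to keep it bounded.
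\end{abstract}

\section{Introduction}

The Friedkin--Johnsen (FJ) model \cite{FJ} describes agents who average the opinions of their neighbors while remaining partly anchored to their own initial views. Gentil and Bhaya \cite{GB} let $p$ external players steer such a network, each minimizing a one-step tracking error plus a quadratic penalty. They prove that the stage game is a potential game. At a frozen network state, sequential best response (SBR) therefore always converges, whereas parallel best response (PBR) may need large penalties. When the network moves after every sweep, they reduce stability to a spectral-radius test for an augmented matrix, and they compute the PBR threshold in one three-player example. Their large-penalty theorem is existential and concerns exact Nash feedback only. The sequel \cite{GB2} treats sparse interventions and makes no stability claim for the competitive loop.

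Related questions arise in two other areas. In time-distributed predictive control, small-gain arguments give sufficient iteration counts for stability of a plant coupled to an optimizer \cite{LNK,LSLKN}. In numerical linear algebra, triangular truncation has norm of order $\ln p$ \cite{Mathias}, and Oswald \cite{Oswald} showed that this produces a factor $\ln^2p$ in the worst-case convergence \emph{rate} of Gauss--Seidel; see also \cite{OZ,SunYe}. It is also known that a Gauss--Seidel sweep inside an outer iteration can cause divergence, as in three-block ADMM \cite{CHYY}. The logarithm below comes from triangular truncation, as it does in Oswald's work. Here it determines whether a feedback loop is stable, with an exponent that depends on the network class.

Three questions test how far the results of \cite{GB} can be strengthened. Is there a penalty, independent of the network and of the number of players, above which a one-sweep loop is stable? Does SBR keep its frozen-state advantage over PBR? How many sweeps per step make up for a small penalty? Some restriction on the network is needed, since \cite[Sec.~VII-B]{GB} gives an unbalanced network on which even exact feedback is unstable at every penalty. We work with balanced networks. There exact feedback is always stable, so any instability is caused by the protocol.

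\subsection{Contributions of the Present Work}

The results below concern Schur-stable network matrices whose row and column sums are at most $a\le1$, and influence matrices of norm at most one.

\begin{enumerate}
\item \textbf{A network-independent stability criterion.}
One inequality involving only the players' data guarantees stability on every balanced network. If it fails strictly and the influence directions are linearly independent, the loop is unstable on a directed ring, for an influence matrix with the same Gram matrix (Theorem~\ref{thm:criterion}).

\item \textbf{Sharp critical penalties for one sweep.}
We find the critical penalty of PBR exactly (Proposition~\ref{prop:pbr}) and that of SBR up to a factor $1+o(1)$ (Theorem~\ref{thm:main}). As Table~\ref{tab:main} shows, the latter grows like $\ln p$ raised to the power $0$, $1/2$, $2/3$, or $1$.

\item \textbf{Reversal of the frozen-state ranking.}
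For some overlap patterns, PBR is stable for every penalty on every balanced network, while SBR can be unstable at penalties of order $\ln p$ (Corollary~\ref{cor:reversal}). Eight players already give a reversal at small penalties.

\item \textbf{A trade-off between sweeps and penalties.}
On balanced networks with $a=1$, the critical penalty of $s$ sequential sweeps per step is bounded in $p$ if and only if $s=\Omega(\ln^2p)$. We find its leading constant for $1\ll s\ll\ln^2p$ (Theorem~\ref{thm:sweeps}).
\end{enumerate}

The SBR lower bounds use mixed-sign influence, which the model of \cite{GB} allows, a fixed one-directional order of play, and networks of unrestricted size. Proposition~\ref{prop:remedies} shows that the first two features are needed for the growth of the one-sweep threshold.

\begin{table}[h]
\centering
\caption{Critical penalties for one sweep. The SBR entries are asymptotic as $p\to\infty$.}
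\label{tab:main}
\begin{tabular}{lccc}
\toprule
Network class & Exact feedback & PBR & SBR\\
\midrule
Symmetric, fixed $a<1$ & $0$ & $2-2/p-1/(1+a)$ & $a(1+a)/(1-a)^2$\\
Balanced, fixed $a<1$ & $0$ & $2-2/p-1/(1+a)$ & $\bigl(a\ln p/(\pi(1-a^2))\bigr)^{1/2}$\\
Symmetric, $a=1$ & $0$ & $3/2-2/p$ & $\bigl(\ln^2p/(2\pi^2)\bigr)^{1/3}$\\
Balanced, $a=1$ & $0$ & $3/2-2/p$ & $(\ln p)/(2\pi)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\subsection{Notation and Conventions}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\rho$ for spectral radius, and $\col$ for vertical stacking. For complex vectors, $x^*y$ is the Hermitian product and $x^\top y$ is the bilinear product. The order $\succeq$ is semidefinite and $\ge$ is entrywise. A loop is \emph{stable} if its transition matrix has spectral radius below one. Throughout, $p\ge2$ and
\[
h:=\frac{\ln p}{2\pi}.
\]
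Asymptotic notation refers to $p\to\infty$.

\subsection{Controlled Model and Protocols}

We use the model of \cite{GB}:
\[
x(k+1)=Ax(k)+d+Bu(k),\qquad A=(I-\Theta)W,\qquad d=\Theta x(0).
\]
Here $W$ is row-stochastic, $\Theta$ is diagonal with entries $\theta_i\in[0,1]$, and $B=[\,b_1\ \cdots\ b_p\,]\in\mathbb R^{n\times p}$. Player $m$ has goal $\bar x_m$ and cost $\|x(k+1)-\bar x_m\|^2+\gamma_mu_m(k)^2$, with $\gamma_m>0$. Put $\Gamma=\diag(\gamma_1,\ldots,\gamma_p)$, $v_m=b_m^\top\bar x_m$, and
\[
G:=B^\top B=\Delta+L+L^\top,\qquad S:=G+\Gamma,\qquad D:=\Delta+\Gamma,
\]
where $\Delta$ is diagonal and $L$ is strictly lower triangular. The Nash action solves $Su=v-B^\top(Ax(k)+d)$.

A \emph{protocol} $\nu$ is a real splitting $S=M_\nu-N_\nu$ that depends only on $(G,\Gamma)$ and has $M_\nu$ nonsingular. It generates the actions
\[
M_\nu u(k)=N_\nu u(k-1)+v-B^\top(Ax(k)+d).
\]
Exact feedback (EQ), one parallel sweep, and one sequential sweep in the order $1,\ldots,p$ have
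\[
N_{\mathrm{EQ}}=0,\qquad N_{\PBR}=\Delta-G,\qquad N_{\SBR}=-L^\top .
\]
The linear part of the map $(x(k),u(k-1))\mapsto(x(k+1),u(k))$ is denoted by $\mathcal A_\nu$. It is defined for every real square matrix $A$.

\subsection{Network Classes and Critical Penalties}

For $0<a\le1$, the \emph{balanced} class $\mathcal B_a$ consists of the nonnegative square matrices $A$, of any size, with all row and column sums at most $a$ and with $\rho(A)<1$. The \emph{symmetric} class $\mathcal S_a$ consists of the symmetric members of $\mathcal B_a$. Every $A\in\mathcal B_a$ is an FJ matrix and satisfies $\|A\|\le(\|A\|_1\|A\|_\infty)^{1/2}\le a$. For example, a doubly stochastic $W$ with all $\theta_i\ge1-a>0$ gives a member of $\mathcal B_a$.

Let $C_n$ be the cyclic permutation matrix. The \emph{directed ring} $aC_n$ and the \emph{undirected ring} $a(C_n+C_n^\top)/2$ are FJ networks with uniform stubbornness $1-a$.

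\begin{definition}[Critical penalty]
For a protocol $\nu$ and a network class $\mathcal N$,
\[
\gamma_\nu(\mathcal N,p):=\sup\Bigl\{\min_m\gamma_m:\ A\in\mathcal N,\ \|B\|\le1,\ \rho(\mathcal A_\nu)\ge1\Bigr\},
\]
with $\sup\emptyset=0$.
\end{definition}

For all protocols considered here, replacing $(B,\Gamma)$ by $(tB,t^2\Gamma)$ with $t>0$ preserves the closed-loop spectrum. Thus $\gamma_\nu(\mathcal N,p)$ is the least constant for which $\min_m\gamma_m>\gamma_\nu(\mathcal N,p)\|B\|^2$ guarantees stability on $\mathcal N$.

\section{Network-Independent Stability}

\subsection{Closed-Loop Modes and Their Realization}

For $a<1$, set
\[
c:=\frac1{1-a^2},\qquad R:=\frac a{1-a^2},\qquad\text{so that}\qquad R^2=c^2-c.
\]

\begin{lemma}[Mode equations]\label{lem:modes}
For $z\ne0$, the number $1/z$ is an eigenvalue of $\mathcal A_\nu$ if and only if some complex pair $(x,u)\ne0$ satisfies
\begin{equation}\label{eq:modes}
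x=zAx+Bu,\qquad \bigl(\Gamma+(1-z)N_\nu\bigr)u+B^\top x=0 .
\end{equation}
If $A\in\mathcal B_a$ and $|z|\le1$, then $u\ne0$, and $g:=u^*Gu$ and $\eta:=u^*B^\top x$ satisfy
\begin{equation}\label{eq:scalar}
u^*\Gamma u+(1-z)u^*N_\nu u+\eta=0,\qquad \re\eta\ge\frac g{1+a}.
\end{equation}
If also $a<1$, then $|\eta-gc|\le gR$.
\end{lemma}

\begin{proof}
The matrix $\mathcal A_\nu$ maps $(zx,zu)$ to $(x,u)$ exactly when $x=zAx+Bu$ and $M_\nu u=zN_\nu u-zB^\top Ax$. Substituting $zAx=x-Bu$ and $M_\nu=G+\Gamma+N_\nu$ gives \eqref{eq:modes}.

Let $A\in\mathcal B_a$ and $|z|\le1$. Then $I-zA$ is nonsingular, so $u\ne0$. Multiplying the second mode equation by $u^*$ gives the equality in \eqref{eq:scalar}. From $\|x-Bu\|\le a\|x\|$ we obtain
\[
(1-a^2)\|x\|^2+g\le2\re\eta,
\]
which settles the case $a=1$. For $a<1$, multiply by $gc$ and use $|\eta|^2\le g\|x\|^2$. This gives $|\eta-gc|^2\le g^2(c^2-c)=g^2R^2$, and hence $\re\eta\ge g(c-R)=g/(1+a)$.
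\end{proof}

The next two lemmas turn a solution of the second mode equation into an unstable FJ network.

\begin{lemma}[Real interpolation]\label{lem:interp}
Let $x,y\in\mathbb C^n$ and $\varrho\ge0$ satisfy $\|y\|\le\varrho\|x\|$ and $y^\top y=\varrho^2x^\top x$. Then $A_0x=y$ for some real matrix $A_0$ with $\|A_0\|\le\varrho$. If in addition $\|y\|=\varrho\|x\|$ and $x^*y$ is real, then $A_0$ can be chosen symmetric.
\end{lemma}

\begin{proof}
We may assume $\varrho>0$. For $\lambda\in\mathbb C$,
\[
2\|\re(\lambda x)\|^2=|\lambda|^2\|x\|^2+\re(\lambda^2x^\top x),
\]
and likewise for $y$. Hence $\|\re(\lambda y)\|\le\varrho\|\re(\lambda x)\|$. The rule $\re(\lambda x)\mapsto\re(\lambda y)$ is therefore a well-defined real linear map of norm at most $\varrho$. Extend it by zero on the orthogonal complement of its domain.

Under the additional hypotheses, $x_\pm:=x\pm y/\varrho$ satisfy $x_+^\top x_-=x_+^*x_-=0$. Let $\Pi$ be the orthogonal projector onto the real span of $\re x_-$ and $\im x_-$. Then $\Pi x_+=0$ and $\Pi x_-=x_-$, so $A_0=\varrho(I-2\Pi)$ works.
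\end{proof}

\begin{lemma}[Transfer to rings]\label{lem:ring}
Let $0<a\le1$. Suppose that $\rho(\mathcal A_\nu)>1$ for real data $(A_0,B_0,\Gamma)$ with $\|A_0\|\le a$. For every sufficiently large $n$, there is a real $B$ with $B^\top B=B_0^\top B_0$ such that $\rho(\mathcal A_\nu)>1$ for $(aC_n,B,\Gamma)$. If $A_0$ is symmetric, the same holds for the undirected ring.
\end{lemma}

\begin{proof}
For $\|A\|\le1$, Lemma~\ref{lem:modes} shows that $\rho(\mathcal A_\nu)>1$ exactly when
\[
\det\Bigl(\Gamma+(1-z)N_\nu+\sum_{j\ge0}z^jB^\top A^jB\Bigr)
\]
has a zero in the open unit disk. This holomorphic function equals $\det M_\nu\ne0$ at the origin, and $\|B^\top A^jB\|\le\|G\|$. By Rouch\'e's theorem, there is $J\ge1$ with the following property. Instability persists for every pair $(A,B)$ with $\|A\|\le1$ and the same $G$ whose coefficients $B^\top A^jB$, $j\le J$, are close enough to the original ones.

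Put $K=A_0/a$ and use Egerv\'ary's dilation \cite{Egervary}:
\[
O(y_0,\ldots,y_J)=\bigl(Ky_0+(I-KK^\top)^{1/2}y_J,\ (I-K^\top K)^{1/2}y_0-K^\top y_J,\ y_1,\ldots,y_{J-1}\bigr).
\]
This map is orthogonal, and the leading block of $O^j$ is $K^j$ for $j\le J$. The pair $\bigl(a(O\oplus O),\col(B_0,0)\bigr)$ thus has the required coefficients. The matrix $O\oplus O$ is an orthogonal direct sum of planar rotations with angles in $[0,\pi]$. The matrix $C_n$ has mutually orthogonal invariant planes on which it rotates by $2\pi j/n$, $0<j<n/2$. For large $n$, choose distinct planes whose angles approximate those of $O\oplus O$. Let $B$ be the image of $\col(B_0,0)$ under the resulting isometric embedding.

If $A_0$ is symmetric, diagonalize it. Then map its orthonormal eigenvectors to orthonormal eigenvectors of the undirected ring whose eigenvalues $a\cos(2\pi j/n)$ approximate those of $A_0$.
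\end{proof}

\subsection{The Stability Criterion}

Define the margin
\[
\mathcal M_\nu(u):=u^*\bigl(\Gamma+\tfrac12G\bigr)u+\re(u^*N_\nu u)-|u^*N_\nu u|,\qquad u\in\mathbb C^p .
\]
The following result is in the spirit of the passivity theorem and its converse \cite{KvdS}. In our case the destabilizing system must be an FJ network with a prescribed Gram matrix.

\begin{theorem}[Stability on all balanced networks]\label{thm:criterion}
Fix $G$, $\Gamma$, and a protocol $\nu$.
\begin{enumerate}
\item If $\mathcal M_\nu(u)>0$ for all $u\ne0$, the loop is stable for every $A\in\mathcal B_1$ and every $B$ with $B^\top B=G$.
\item If $G\succ0$ and $\mathcal M_\nu(u)<0$ for some $u$, then $\rho(\mathcal A_\nu)>1$ for some directed ring in $\mathcal B_1$ and some $B$ with $B^\top B=G$.
\end{enumerate}
\end{theorem}

\begin{proof}
For a mode with $|z|\le1$, taking real parts in \eqref{eq:scalar} gives $\mathcal M_\nu(u)\le0$. This proves the first claim.

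For the second, choose $z_0\ne\pm1$ on the unit circle such that
\[
\mu_0:=u^*(\Gamma+\tfrac12G)u+\re\bigl((1-z_0)u^*N_\nu u\bigr)<0 .
\]
For $\varrho<1$ close to one, put $z=\varrho z_0$, $B=\col(G^{1/2},0)\in\mathbb R^{(p+1)\times p}$, and
\[
x=\col\bigl(-G^{-1/2}(\Gamma+(1-z)N_\nu)u,\ t\bigr),\qquad y=(x-Bu)/z .
\]
The second equation in \eqref{eq:modes} holds for every $t\in\mathbb C$. Choose $t$ so that $y^\top y=\varrho^2x^\top x$. This equation is affine in $t^2$, with coefficient $z^{-2}-\varrho^2\to z_0^{-2}-1\ne0$. It therefore has a solution that stays bounded as $\varrho\uparrow1$. Since $\|x\|^2-\|x-Bu\|^2=2\re(u^*B^\top x)-u^*Gu$, it follows that
\[
\varrho^2\|x\|^2-\|y\|^2\longrightarrow-2\mu_0>0 .
\]
For $\varrho$ close to one, Lemma~\ref{lem:interp} gives a real $A_0$ with $\|A_0\|\le\varrho$ and $A_0x=y$. Then $1/z$ is a closed-loop eigenvalue outside the unit circle. Apply Lemma~\ref{lem:ring} with $a=\varrho$.
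\end{proof}

\begin{corollary}[The three protocols]\label{cor:three}
On $\mathcal B_1$, EQ is always stable, PBR is stable if $2\Gamma+4\Delta-3G\succ0$, and SBR is stable if
\begin{equation}\label{eq:sbrmargin}
\mathcal M_{\SBR}(u)=u^*\bigl(\Gamma+\tfrac12\Delta\bigr)u-|u^*L^\top u|>0\qquad\text{for all }u\ne0 .
\end{equation}
In particular, PBR is stable for every $\Gamma\succ0$ when $G\preceq I$ and $\Delta\succeq\frac34I$.
\end{corollary}

\begin{proof}
Insert the three splittings into the margin. For PBR, $u^*N_\nu u$ is real, so the last two terms add up to $2\min\{0,u^*(\Delta-G)u\}$. For SBR, use $2\re(u^*L^\top u)=u^*(G-\Delta)u$.
\end{proof}

\begin{proposition}[Critical penalty of PBR]\label{prop:pbr}
For $p\ge2$ and $0<a\le1$,
\[
\gamma_{\PBR}(\mathcal B_a,p)=\gamma_{\PBR}(\mathcal S_a,p)=2-\frac2p-\frac1{1+a}.
\]
\end{proposition}

\begin{proof}
The Cauchy--Schwarz inequality gives $G\preceq p\Delta$. For a mode with $|z|\le1$ and $\|u\|=1$, \eqref{eq:scalar} then yields
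\[
u^*\Gamma u+\frac g{1+a}\le\re(1-z)\,u^*(G-\Delta)u\le2\Bigl(1-\frac1p\Bigr)g .
\]
Since $g\le1$, the upper bound follows. Conversely, take one agent with $A=a'\in(0,a)$, $B=\mathbf1^\top/\sqrt p$, and $\Gamma=(2-2/p-1/(1+a'))I$. Then \eqref{eq:modes} holds with $z=-1$, $u=\mathbf1/\sqrt p$, and $x=1/(1+a')$. Let $a'\uparrow a$.
\end{proof}

\section{Critical Penalties for One Sequential Sweep}

\subsection{The Triangular Part of a Gram Matrix}

The first estimate is essentially due to Mathias \cite{Mathias}. We include its short proof because the constant matters.

\begin{lemma}[Triangular truncation]\label{lem:trunc}
If $0\preceq G\preceq I$, then $\|L\|\le h+1$.
\end{lemma}

\begin{proof}
Let $\phi_j=(2j-1)\pi/p$. Discrete Fourier inversion gives
\[
\operatorname{sgn}(t)=\frac1{\ii p}\sum_{j=1}^p\cot(\phi_j/2)\,\ee^{\ii t\phi_j}\qquad\text{for integers }|t|<p .
\]
With $U_j=\diag(\ee^{\ii\phi_j},\ldots,\ee^{\ii p\phi_j})$, it follows that
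\[
L^\top-L=\frac1{\ii p}\sum_{j=1}^p\cot(\phi_j/2)\,U_j^*\bigl(G-\tfrac12I\bigr)U_j .
\]
Now $\|G-\frac12I\|\le\frac12$, and
\[
\frac1p\sum_{j=1}^p|\cot(\phi_j/2)|\le\frac4\pi\sum_{1\le j\le p/2}\frac1{2j-1}\le4h+\frac4\pi .
\]
Finally, $2L^\top=(G-\Delta)+(L^\top-L)$ and $\|G-\Delta\|\le1$. Hence $\|L\|\le\frac12+h+\frac1\pi$.
\end{proof}

The lower bounds need more than a large value of $\|L\|$. They need a top eigenvector of $G$ that is also an approximate eigenvector of $L^\top$, with bounded residual.

\begin{lemma}[An extremal overlap pattern]\label{lem:extremal}
Let $p$ be large, let $\varepsilon=h^{-1/2}$, and let $q$ be an odd integer with $\varepsilon\le q/p\le1-\varepsilon$. Put $\delta=\varepsilon+(1-\varepsilon)q/p$. There are a real symmetric $G$ with $\varepsilon I\preceq G\preceq I$ and $\Delta=\delta I$, and a unit vector $u\in\mathbb C^p$, such that
\[
Gu=u,\qquad L^\top u=\ell u+r,\qquad u^\top u=u^\top r=u^*r=0,\qquad\|r\|\le\pi .
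\]
Here $\ell=\ell_1+\ii\ell_2$, with $\ell_1=(1-\delta)/2$ and $\ell_2=h+O(\sqrt h)$ uniformly in $q$.
\end{lemma}

\begin{proof}
Write $q=2K+1$ and $\omega=\ee^{2\pi\ii/p}$. Let $P$ be the real orthogonal projector with entries $P_{jk}=p^{-1}\sum_{|m|\le K}\omega^{m(j-k)}$. Set
\[
G=\varepsilon I+(1-\varepsilon)P,\qquad u_j=\omega^{Kj}/\sqrt p,\qquad \ell=u^*L^\top u,\qquad r=L^\top u-\ell u .
\]
Then $\Delta=\delta I$, $Gu=u$, and $u^*r=0$. Also $u^\top u=0$, because $0<2K<p$. The identity $(L+L^\top)u=(1-\delta)u$ gives both $2\ell_1=1-\delta$ and $u^\top L^\top u=0$. Hence $u^\top r=0$.

The off-diagonal entries of $G$ are $G_{jk}=\psi_{|j-k|}$, where
\[
\psi_t=\psi_{p-t}=(1-\varepsilon)\frac{\sin(\pi qt/p)}{p\sin(\pi t/p)},\qquad|\psi_t|\le\frac1{2\min\{t,p-t\}} .
\]
Let $F$ be the circulant with $F_{jk}=\psi_t$ if $k-j\equiv t\pmod p$ for some $1\le t\le p/2$, and $F_{jk}=0$ otherwise. The matrix $L^\top-F$ is supported on the two corners $|j-k|\ge p/2$, where its entries have modulus at most $1/(2(p-|j-k|))$. After one index is reversed, each corner is dominated entrywise by half the Hilbert matrix $(1/(j+k-1))$, whose norm is at most $\pi$ \cite{HLP}. Thus $\|L^\top-F\|\le\pi$.

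Since $Fu=\ell_0u$ with $\ell_0=\sum_{1\le t\le p/2}\psi_t\omega^{Kt}$, we obtain $\|r\|\le\pi$ and $|\ell-\ell_0|\le\pi$. Moreover, $\psi_t\omega^{Kt}=(1-\varepsilon)(1-\omega^{qt})/(p(1-\omega^t))$, so
\[
\im\ell_0=\frac{1-\varepsilon}{2p}\sum_{1\le t\le p/2}\Bigl[\cot\frac{\pi t}p-\cot\frac{\pi t}p\cos\frac{2\pi qt}p-\sin\frac{2\pi qt}p\Bigr].
\]
The first term contributes $(1-\varepsilon)h+O(1)$ and the third contributes $O(1)$. In the second, the weights $\cot(\pi t/p)/(2p)$ are nonnegative, decreasing, and at most $1/(2\pi)$. The partial sums of the cosines are bounded by $1/\sin(\pi q/p)\le1/(2\varepsilon)$. Summation by parts bounds this term by $O(1/\varepsilon)$. Since $\varepsilon h=1/\varepsilon=\sqrt h$, the proof is complete.
\end{proof}

\subsection{Matching Upper and Lower Bounds}

Let $\beta(a,h)$ and $\kappa(a,h)$ be the unique positive roots of
\begin{align}
(1-a^2)\beta^2+(1+a^2)\beta&=2ah,\label{eq:beta}\\
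(1-a)^2\kappa+a\kappa^3/h^2&=a(1+a).\label{eq:kappa}
\end{align}

\begin{theorem}[Critical penalty of SBR]\label{thm:main}
For every $p\ge2$ and $0<a\le1$,
\begin{equation}\label{eq:upper}
\gamma_{\SBR}(\mathcal B_a,p)\le\beta(a,h+1),\qquad\gamma_{\SBR}(\mathcal S_a,p)\le\kappa(a,h+1).
\end{equation}
For each fixed $a_0\in(0,1)$, uniformly in $a\in[a_0,1]$,
\begin{equation}\label{eq:sharp}
\gamma_{\SBR}(\mathcal B_a,p)=(1+o(1))\,\beta(a,h),\qquad\gamma_{\SBR}(\mathcal S_a,p)=(1+o(1))\,\kappa(a,h).
\end{equation}
The lower bounds are realized with equal penalties and $\rho(\mathcal A_{\SBR})>1$, on directed and undirected rings respectively.
\end{theorem}

Solving \eqref{eq:beta} and \eqref{eq:kappa} for fixed $a<1$ and for $a=1$ gives the last column of Table~\ref{tab:main}.

\begin{proof}
Consider a mode with $|z|\le1$ and $\|u\|=1$. Put $\bar\gamma=u^*\Gamma u\ge\min_m\gamma_m$ and $\ell=u^*L^\top u$. Lemmas~\ref{lem:modes} and~\ref{lem:trunc} give
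\begin{equation}\label{eq:basic}
\bar\gamma+\eta=(1-z)\ell,\qquad2\re\ell\le g\le1,\qquad|\ell|\le h+1 .
\end{equation}

\emph{Balanced networks.} By \eqref{eq:basic}, $|\bar\gamma+\eta-\ell|\le|\ell|$. If $a=1$, then $\re\eta\ge g/2\ge\re\ell$, so $\bar\gamma\le|\ell|\le\beta(1,h+1)$.

If $a<1$, Lemma~\ref{lem:modes} gives $|\bar\gamma+gc-\ell|\le|\ell|+gR$. Squaring and using $2\re\ell\le g$, we find
\[
(\bar\gamma+gc)(\bar\gamma+gc-g)\le2gR|\ell|+g^2R^2 .
\]
The terms in $g^2$ cancel, leaving $\bar\gamma^2+g(2c-1)\bar\gamma\le2gR|\ell|$. In particular $g>0$. Dividing by $gc$ and using $g\le1$ gives
\[
(1-a^2)\bar\gamma^2+(1+a^2)\bar\gamma\le2a(h+1).
\]

\emph{Symmetric networks.} By the bound just proved, the loop with penalties $t\Gamma$ is stable for large $t$. By continuity, an unstable instance has spectral radius exactly one for some $t\ge1$. It therefore suffices to bound $\bar\gamma$ when $|z|=1$. Here $z\ne1$, because $\re(\bar\gamma+\eta)>0$. For real $|\lambda|<1$, partial fractions give
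\begin{equation}\label{eq:identity}
2\re\frac1{1-z}=1,\qquad2\re\frac1{(1-z)(1-\lambda z)}=1-\frac{\lambda(1+\lambda)}{|1-\lambda z|^2}.
\end{equation}
The spectral theorem gives $\eta=\sum_jg_j/(1-\lambda_jz)$, where the $\lambda_j\in[-a,a]$ are the eigenvalues of $A$, $g_j\ge0$, and $\sum_jg_j=g$. Divide the equality in \eqref{eq:basic} by $1-z$ and take real parts. This yields
\[
\bar\gamma\le\sum_jg_j\frac{\lambda_j(1+\lambda_j)}{|1-\lambda_jz|^2}\le\frac{a(1+a)}{(1-a)^2+a|1-z|^2}.
\]
For the last step, note that terms with $\lambda_j\le0$ are nonpositive. For $0<\lambda\le1$ the fraction equals $(1+\lambda)/\bigl((1-\lambda)^2/\lambda+|1-z|^2\bigr)$, which increases with $\lambda$. Finally, $|1-z|(h+1)\ge|\bar\gamma+\eta|\ge\bar\gamma$. Hence
\[
(1-a)^2\bar\gamma+a\bar\gamma^3/(h+1)^2\le a(1+a).
\]

This proves \eqref{eq:upper}. Replacing $h$ by $h+1$ multiplies either root by at most $1+1/h$, which gives the upper bounds in \eqref{eq:sharp}. The lower bounds are proved in Appendix~\ref{app:lower}.
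\end{proof}

\begin{corollary}[Parallel play can be safer than sequential play]\label{cor:reversal}
Fix $\vartheta\in(0,1)$. For every large $p$ there is a Gram matrix $G$ of norm one with the following properties.
\begin{enumerate}
\item EQ and PBR are stable for every $\Gamma\succ0$, every $A\in\mathcal B_1$, and every $B$ with $B^\top B=G$.
\item For each $0<\gamma<(1-\vartheta)h$, there are a directed ring in $\mathcal B_1$ and a matrix $B$ with $B^\top B=G$ such that $\rho(\mathcal A_{\SBR})>1$ at $\Gamma=\gamma I$.
\end{enumerate}
\end{corollary}

\begin{proof}
Use Lemma~\ref{lem:extremal} with $3/4\le q/p\le4/5$. Then $\delta\ge3/4$, so Corollary~\ref{cor:three} gives the first claim. The second is the case $a=1$ of the statement proved in Appendix~\ref{app:directed}.
\end{proof}

\subsection{Restrictions That Remove the Growth}

\begin{proposition}[Penalties independent of the number of players]\label{prop:remedies}
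Let $A\in\mathcal B_1$ and $\|B\|\le1$.
\begin{enumerate}
\item If $G\ge0$, in particular if $B\ge0$, then SBR is stable whenever $\min_m\gamma_m>1/2-1/p$.
\item A forward sweep followed by a backward sweep in each time step is stable for every $\Gamma\succ0$.
\item There is an absolute constant $C$ such that, for some order of the players depending only on $G$, SBR is stable whenever $\min_m\gamma_m>C$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $G\ge0$, let $|u|$ be the vector of moduli. Then $|u^*L^\top u|\le\frac12|u|^\top(G-\Delta)|u|$, so $\mathcal M_{\SBR}(u)\ge|u|^\top(\Gamma+\Delta-\frac12G)|u|$. Now use $\Delta\succeq G/p$.

The forward--backward protocol is the symmetric Gauss--Seidel splitting, for which $N=LD^{-1}L^\top\succeq0$. Its margin is $u^*(\Gamma+\frac12G)u>0$.

For the last claim we use \cite[Thm.~3]{OZ}, credited there to Kashin. It states that every Hermitian matrix has a simultaneous row and column permutation after which its strictly lower triangular part has norm at most an absolute constant times the norm of the matrix. Apply \eqref{eq:sbrmargin} in that order.
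\end{proof}

\section{Several Sweeps per Network Step}

Let $T:=-(D+L)^{-1}L^\top$, which satisfies $\rho(T)<1$ \cite[Prop.~1]{GB}. Suppose that the players start from $u(k-1)$ and perform $s$ sweeps in the order $1,\ldots,p$ before the network moves. Then
\[
u(k)=T^su(k-1)+(I-T^s)S^{-1}\bigl(v-B^\top(Ax(k)+d)\bigr).
\]
This is the protocol with $M=S(I-T^s)^{-1}$ and $N=ST^s(I-T^s)^{-1}$. Write $\gamma^{(s)}(p)$ for its critical penalty on $\mathcal B_1$.

\begin{theorem}[Sweep--penalty trade-off]\label{thm:sweeps}
For all $p\ge2$ and $s\ge1$,
\[
\gamma^{(s)}(p)\le26(h+2)/\sqrt s .
\]
If $s=s(p)=o(\ln^2p)$, then $\gamma^{(s)}(p)=\Theta(h/\sqrt s)$. If in addition $s\to\infty$, then
\[
\gamma^{(s)}(p)=(1+o(1))\,\frac{\sqrt{\ln2}}{2\pi}\,\frac{\ln p}{\sqrt s}.
\]
Consequently, $\gamma^{(s(p))}(p)$ is bounded if and only if $s(p)=\Omega(\ln^2p)$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:sweeps}.
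\end{proof}

\section{Examples}

\subsection{Identical Influence Directions}

The three-player example of \cite[Sec.~VII-C]{GB} has $G=3\mathbf1\mathbf1^\top$ and $\Gamma=\gamma I$. On one particular network, it has PBR threshold $15/2$. For this $G$, the condition of Corollary~\ref{cor:three} reads $2\gamma+12-27>0$, so the same penalties stabilize every balanced network. Moreover, $15/2=\|B\|^2(3/2-2/3)$ is the worst-case value of Proposition~\ref{prop:pbr} for $p=3$ and $a=1$.

\subsection{A Reversal with Eight Players}

The growth in Theorem~\ref{thm:main} is slow, but the reversal itself needs few players. Let $p=8$, and let $P$ be the rank-two projector with $P_{jk}=\frac14\cos(\pi(j-k)/8)$. Put $G=I-0.99P$. Then $0\prec G\preceq I$ and $\Delta=0.7525I$. By Corollary~\ref{cor:three}, PBR is stable for every penalty on every balanced network.

For $u_j=\ee^{\ii\pi j/8}/\sqrt8$,
\[
u^*L^\top u=-\frac{0.99}{64}\sum_{t=1}^7(8-t)\bigl(1+\ee^{\ii\pi t/4}\bigr)=-\frac{0.99}{16}\bigl(6+(1+\sqrt2)\ii\bigr).
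\]
This number has modulus greater than $0.4$, so $\mathcal M_{\SBR}(u)<\gamma-0.02375$ when $\Gamma=\gamma I$. By Theorem~\ref{thm:criterion}, for each $0<\gamma\le0.02$ there are a directed ring and an influence matrix with this $G$ on which SBR is unstable.

\section{Conclusion}

On balanced FJ networks, the penalty $\frac32\|B\|^2$ stabilizes one parallel sweep for any number of players. No such constant exists for sequential sweeps in a fixed order when influence may have mixed signs, although these sweeps always converge at a frozen state. The sharp one-sweep thresholds are given asymptotically by the quadratic \eqref{eq:beta} and the cubic \eqref{eq:kappa}. On $\mathcal B_1$, repeating the forward sweep restores a bounded threshold only after order $\ln^2p$ repetitions, whereas adding one backward sweep gives stability at every penalty.

The rings in our lower bounds come from an approximation argument, and we have not determined the smallest network that realizes them. The multi-sweep threshold on symmetric networks also remains open.

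\appendices
\section{Proofs of the One-Sweep Lower Bounds}\label{app:lower}

Take $G,u,\ell,r$ from Lemma~\ref{lem:extremal}, and let $\Gamma=\gamma I$. All estimates below are uniform in $a\in[a_0,1]$. Put
\[
B=\col(G^{1/2},0)\in\mathbb R^{(p+1)\times p},\qquad f=\col(G^{-1/2}r,f_0),\qquad f_0^2=-r^\top G^{-1}r .
\]
Then $Bu=\col(u,0)$, $B^\top f=r$, and
\[
(Bu)^\top Bu=(Bu)^\top f=f^\top f=(Bu)^*f=0,\qquad\sigma^2:=\|f\|^2\le2\pi^2\sqrt h .
\]
For $z\ne0$, define
\[
w=1-z,\qquad\zeta=w\ell-\gamma,\qquad x=\zeta Bu+wf,\qquad y=(x-Bu)/z .
\]
We have $B^\top x=\zeta u+wr=(wL^\top-\gamma I)u$, which is the second mode equation. Also $x^\top x=y^\top y=0$.

Suppose that $|z|<1$ and $\|y\|<a\|x\|$. Lemma~\ref{lem:interp}, with $\varrho=\|y\|/\|x\|$, gives a real matrix of norm less than $a$ that satisfies the first mode equation. Lemma~\ref{lem:ring}, with a ring weight in $(\varrho,a)$, then gives an unstable directed ring in $\mathcal B_a$. If $x^*y$ is real, the same lemmas give an unstable undirected ring in $\mathcal S_a$.

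We first work on the circle $|z|=1$, where $\|y\|<a\|x\|$ is equivalent to
\begin{equation}\label{eq:normcond}
(1-a^2)\|x\|^2<2\re\zeta-1,\qquad\|x\|^2=|\zeta|^2+|w|^2\sigma^2 .
\end{equation}

\subsection{Directed Rings}\label{app:directed}

Fix $\vartheta\in(0,1)$. We show that, for $p\ge p_0(a_0,\vartheta)$ and any admissible $q$, every $0<\gamma<(1-\vartheta)\beta(a,h)$ gives instability on some directed ring in $\mathcal B_a$. It suffices to treat $a<1$. Indeed, $p_0$ does not depend on $a$ and $\beta$ is continuous, so the case $a=1$ follows by taking $a$ close to one.

For $a<1$, condition \eqref{eq:normcond} reads
\begin{equation}\label{eq:disk}
|\zeta-c|^2+|w|^2\sigma^2<R^2 .
\end{equation}
Put $X=\gamma+c$. Since $X>1\ge2\ell_1$, the number $E:=|X-\ell|-|\ell|$ is positive. As $z$ traverses the unit circle, $w\ell$ traverses the circle with center $\ell$ and radius $|\ell|$. Choose $z$ so that $w\ell$ is the point of this circle nearest to $X$. Then $|\zeta-c|=|w\ell-X|=E$.

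Because $\ell_1\ge0$, we have $E^2+2E|\ell|\le X^2$. Together with $R^2=c^2-c$, this gives
\[
(R-E)(R+E+2|\ell|)\ge R^2+2R|\ell|-X^2=2R|\ell|-\bigl[\gamma^2+(2c-1)\gamma\bigr]-X .
\]
Equation \eqref{eq:beta} is equivalent to $\beta^2+(2c-1)\beta=2Rh$, so the bracket is at most $2(1-\vartheta)Rh$. Since $R\ge a_0$, we also have $X\le\sqrt{2Rh}+R/a_0=o(Rh)$. As $|\ell|\sim h$, the right-hand side is at least $\vartheta Rh$ for large $p$. Thus $E<R$ and
\[
R^2-E^2\ge R(R-E)\ge\frac{\vartheta R^2h}{2(R+|\ell|)} .
\]
On the other hand, $|w|\le\min\{2,(X+R)/|\ell|\}$. Considering $R\le h$ and $R>h$ separately gives $|w|^2=O(R/(R+h))$. Hence
\[
|w|^2\sigma^2=O\Bigl(\frac{R\sqrt h}{R+h}\Bigr)=o(R^2-E^2),
\]
which proves \eqref{eq:disk}. The strict inequality $\|y\|<a\|x\|$ persists when $z$ is moved slightly into the disk. This proves the claim and the first lower bound in \eqref{eq:sharp}. \qed

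\subsection{Undirected Rings}

Take the least admissible $q$, so that $\delta=O(h^{-1/2})$. Let $b=a-h^{-1/2}$, which lies in $[a_0/2,1)$ for large $p$.

\emph{Step 1: choice of frequency.}
For $z=\ee^{\ii\phi}$, write
\[
Z=|1-bz|=\sqrt{(1-b)^2+b|w|^2},\qquad\mu=b/Z^2,\qquad Y=(1+b)\mu .
\]
By the intermediate value theorem, some $\phi\in(0,\pi)$ satisfies
\begin{equation}\label{eq:freq}
\ell_2\tan(\phi/2)=\mu+\ell_1 .
\end{equation}
Fix this $\phi$ and put $\zeta_0=1/(1-bz)$. Then
\[
\im(w\ell)=\ell_2(1-\cos\phi)-\ell_1\sin\phi=\mu\sin\phi=\im\zeta_0,
\]
so $\gamma_0:=w\ell-\zeta_0$ is real. Dividing this definition by $w$ and applying \eqref{eq:identity} gives
\[
\gamma_0=2\ell_1-1+Y=Y-\delta .
\]
Since $2\ell_1\le1$ and $Z\le2$, equation \eqref{eq:freq} also gives
\begin{equation}\label{eq:wbound}
|w|\le2\tan(\phi/2)\le\frac{2\mu+1}{\ell_2}\le\frac6{\ell_2Z^2}.
\end{equation}

\emph{Step 2: size of the penalty.}
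We first show that $Z=\Omega(h^{-1/3})$. If $\phi\ge\pi/2$, then $Z\ge1$. Otherwise $|w|\ge\tan(\phi/2)\ge\mu/\ell_2$, so $Z\ge\sqrt b\,|w|\ge b^{3/2}/(\ell_2Z^2)$.

Next, $2\mu=Y+(1-b)\mu\le Y+1/Z$. Thus \eqref{eq:wbound} gives $|w|\le Y/\ell_2+O(h^{-2/3})$. The triangle inequality in $\mathbb R^2$ now yields
\[
Z\le\sqrt{(1-a)^2+aY^2/\ell_2^2}+O(h^{-1/2}).
\]
The error term is $o(Z)$, and $\ell_2\sim h$. Since $YZ^2=b(1+b)$, we conclude that
\[
(1-a)^2Y+aY^3/h^2\ge(1-o(1))\,a(1+a).
\]
The left-hand side increases with $Y$. At $Y=\lambda\kappa(a,h)$ with $0<\lambda\le1$, it is at most $\lambda a(1+a)$. Hence $Y\ge(1-o(1))\kappa(a,h)$. For $h\ge1$, equation \eqref{eq:kappa} gives $\kappa(a,h)\ge a\ge a_0$. As $\delta\to0$, it follows that
\[
\gamma_0\ge(1-o(1))\,\kappa(a,h)>0 .
\]

\emph{Step 3: correction for the residual.}
Take $\gamma=\gamma_0+t$ with $t$ real, so that $\zeta=\zeta_0-t$. Define
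\[
Q(t)=t^2-\frac{1-b^2}{Z^2}\,t+|w|^2\sigma^2 .
\]
Using $2\re\zeta_0-1=(1-b^2)/Z^2$ and $|\zeta_0|^2-\bar\zeta_0=\mu z$, we compute
\[
\|x\|^2=Z^{-2}-t+Q(t),\qquad x^*y=\bar z\bigl(\|x\|^2-\bar\zeta\bigr)=\mu+\bar zQ(t).
\]
By \eqref{eq:wbound}, $2|w|\sigma Z^2=O(h^{-3/4})$, whereas $a^2-b^2\ge a_0h^{-1/2}$. For large $p$, therefore,
\[
2|w|\sigma<\frac{a^2-b^2}{Z^2}\le\frac{1-b^2}{Z^2}.
\]
Thus $Q$ has two distinct nonnegative roots, and the smaller root $t_0$ is at most $|w|\sigma$. At $t=t_0$,
\[
2\re\zeta-1=\frac{1-b^2}{Z^2}-2t_0>\frac{1-a^2}{Z^2}\ge(1-a^2)\|x\|^2,
\]
so \eqref{eq:normcond} holds. Moreover, $\im(x^*y)=-Q(t)\sin\phi$ changes sign at $t_0$.

Now move $z$ slightly into the disk. By continuity and the intermediate value theorem, there is a penalty $\gamma$, as close to $\gamma_0+t_0\ge\gamma_0$ as we wish, for which $x^*y$ is real and $\|y\|<a\|x\|$. This gives an unstable undirected ring and proves the second lower bound in \eqref{eq:sharp}. \qed

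\section{Proof of the Sweep--Penalty Trade-Off}\label{app:sweeps}

Write $\|e\|_S^2=e^*Se$ and $\gamma=\min_m\gamma_m$, and assume $G\preceq I$.

\emph{Step 1: contraction of one sweep.}
We use the standard energy argument for Gauss--Seidel, as in \cite{Oswald,OZ}. If $y=(D+L)^{-1}Se$, then $Te=e-y$ and $\|e\|_S^2-\|Te\|_S^2=y^*Dy$. Since $S\succeq\Gamma$ and $D\succeq\Gamma$, Lemma~\ref{lem:trunc} gives
\[
\|e\|_S=\|S^{-1/2}(D+L)y\|\le\|\Gamma^{-1/2}(D+L)\Gamma^{-1/2}\|\,\|D^{1/2}y\|\le\Bigl(1+\frac{h+2}\gamma\Bigr)\|D^{1/2}y\| .
\]
Hence
\begin{equation}\label{eq:contract}
\|T\|_S^2\le1-\xi^2,\qquad\xi:=\frac\gamma{\gamma+h+2}.
\end{equation}

\emph{Step 2: the margin.}
Up to scaling, every nonzero vector has the form $u=e-T^se$ with $\|e\|_S=1$. Put $\varrho=\|T^se\|_S$ and $\alpha=e^*ST^se$, so that $|\alpha|\le\varrho<1$. Then $u^*Nu=\alpha-\varrho^2$ and $\|u\|_S^2=1-2\re\alpha+\varrho^2$. The margin is therefore
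\begin{equation}\label{eq:chi}
\mathcal M(u)=\chi(\alpha,\varrho)-\tfrac12u^*Gu,\qquad\chi(\alpha,\varrho):=1-\re\alpha-|\alpha-\varrho^2| .
\end{equation}
Since $S\succeq(1+\gamma)G$,
\begin{equation}\label{eq:small}
0\le u^*Gu\le\frac{\|u\|_S^2}{1+\gamma}\le\frac4{1+\gamma}.
\end{equation}

\emph{Step 3: upper bounds.}
From $u^*Gu<\|u\|_S^2$ we obtain
\[
\mathcal M(u)>\tfrac12(1-\varrho^2)-\varrho-\varrho^2=\tfrac12(1+\varrho)(1-3\varrho).
\]
By Theorem~\ref{thm:criterion} and \eqref{eq:contract}, instability forces $(1-\xi^2)^s>1/9$. Then $\xi^2<\min\{8/9,(\ln9)/s\}$, and
\[
\gamma=\frac{(h+2)\xi}{1-\xi}\le\frac{26(h+2)}{\sqrt s}.
\]

For the sharp bound, note that $|\alpha|\le\varrho$ implies
\[
(1-\re\alpha)^2-|\alpha-\varrho^2|^2\ge(\re\alpha-1+\varrho^2)^2+\varrho^2(1-2\varrho^2).
\]
Thus $\chi$ has a positive minimum on $\{|\alpha|\le\varrho\le\varrho_0\}$ whenever $\varrho_0^2<1/2$. Let $s\to\infty$ with $s=o(h^2)$, and put $\gamma^\circ=h\sqrt{(\ln2)/s}$. Then $\gamma^\circ\to\infty$ and $\gamma^\circ=o(h)$. If $\gamma\ge(1+\vartheta)\gamma^\circ$ for a fixed $\vartheta>0$, then \eqref{eq:contract} gives
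\[
\varrho^2\le\ee^{-s\xi^2}\le2^{-(1+\vartheta)^2}+o(1).
\]
By \eqref{eq:chi} and \eqref{eq:small}, the margin is positive for all $u\ne0$ once $p$ is large. Hence $\gamma^{(s)}(p)\le(1+o(1))\gamma^\circ$.

\emph{Step 4: an approximate eigenvector of $T^s$.}
Take $G,\ell,r$ from Lemma~\ref{lem:extremal}, and call its unit vector $u_0$. Let $\Gamma=\gamma I$ and
\[
e=\frac{u_0}{\sqrt{1+\gamma}},\qquad\tau=\frac{-\ell}{1+\gamma-\ell}.
\]
Then $\|e\|_S=1$, $|\tau|<1$, and $|1-\tau|\le(1+\gamma)/\ell_2$. Apply $(D+L)^{-1}=(I-T)S^{-1}$ to the identity $(D+L)u_0=(1+\gamma-\ell)u_0-r$. This gives
\[
(T-\tau I)u_0=-(1-\tau)(I-T)S^{-1}r .
\]
Multiply by $\Sigma=\sum_{j=0}^{s-1}\tau^{s-1-j}T^j$. The matrix $\Sigma(I-T)=(1-\tau)\Sigma-(T^s-\tau^sI)$ has $S$-norm at most $s|1-\tau|+2$. Also $\|S^{-1}r\|_S\le\pi/\sqrt\gamma$. Therefore
\[
\|T^se-\tau^se\|_S\le\frac\pi\gamma\bigl(s|1-\tau|^2+2|1-\tau|\bigr).
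\]
If $\gamma\to\infty$ and $\gamma=O(h/\sqrt s)$, the right-hand side tends to zero. For $u=e-T^se$, equations \eqref{eq:chi} and \eqref{eq:small} then give
\begin{equation}\label{eq:limit}
\mathcal M(u)=\chi(\tau^s,|\tau|^s)+o(1).
\end{equation}

\emph{Step 5: lower bounds.}
For $\alpha=\varrho\,\ee^{-\ii\pi/4}$,
\[
(1-\re\alpha)^2-|\alpha-\varrho^2|^2=(1-\varrho^2)\bigl(1-\varrho/\sqrt2\bigr)^2-\varrho^4/2 .
\]
This function is strictly decreasing on $[0,1]$ and vanishes at $\varrho^2=1/2$. Thus $\chi$ is negative on this ray for $1/2<\varrho^2\le1$. By \eqref{eq:limit} and Theorem~\ref{thm:criterion}, instability follows for large $p$ if the argument of $\tau^s$ tends to $-\pi/4$ and $\liminf|\tau|^{2s}>1/2$. To arrange this, we use
\[
\frac1\tau=1-\frac{1+\gamma}\ell,\qquad\frac1{|\tau|^2}=1+\frac{(1+\gamma)(1+\gamma-2\ell_1)}{|\ell|^2}.
\]

Suppose that $s\to\infty$ and $s=o(h^2)$. Fix $0<\vartheta<1/2$, and let $\gamma=\lambda\gamma^\circ$ with $\lambda\in[1-2\vartheta,1-\vartheta]$. Uniformly in $\lambda$,
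\[
|\tau|^{2s}=2^{-\lambda^2}+o(1),\qquad s\arg(1/\tau)=(\lambda+o(1))\sqrt{s\ln2}.
\]
The second quantity is continuous in $\lambda$, and its range has length tending to infinity. For large $p$ we can therefore choose $\lambda$ so that it equals $\pi/4$ modulo $2\pi$. This proves $\gamma^{(s)}(p)\ge(1-2\vartheta)\gamma^\circ$, and with Step~3 it gives the sharp asymptotic formula.

If $s\ge2$ is fixed, take $\gamma=h\tan(\pi/(4s))$. Then $\tau^s\to\cos^s(\pi/(4s))\,\ee^{-\ii\pi/4}$, and
\[
\cos^s\frac\pi{4s}\ge1-\frac{\pi^2}{32s}>\frac1{\sqrt2}.
\]
Hence $\gamma^{(s)}(p)=\Omega(h)$. For $s=1$, this follows from Theorem~\ref{thm:main}.

These arguments apply along any sequence of values of $p$ tending to infinity. If $s(p)=o(h^2)$, every subsequence has a further subsequence on which $s$ is constant or tends to infinity. Hence $\liminf\gamma^{(s)}(p)\sqrt s/h>0$, which proves the $\Theta$ estimate. Finally, if $s(p)\ne\Omega(h^2)$, then $s=o(h^2)$ along a subsequence, and the critical penalty tends to infinity along it. If $s(p)=\Omega(h^2)$, Step~3 shows that it is bounded. \qed

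\end{document}
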